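# Doubly Logarithmic Oracle Complexity of Finite Termination for Weakly Sharp Variational Inequalities in Superreflexive Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many values of a bounded monotone Lipschitz mapping are needed to solve a variational inequality exactly, when the constraint set is known and bounded and the solution set is weakly sharp with a known uniform modulus. Let κ be the bound of the mapping divided by this modulus, and let λ be the Lipschitz constant times the diameter divided by this modulus. Linear convergence gives a number of order log λ. We show that, in an infinite-dimensional Banach space and for fixed large κ, the optimal number is of order log log λ if the space is superreflexive, and at least of order √λ otherwise. In an infinite-dimensional Hilbert space, for large κ and λ ≥ κ¹², it equals min{κ² log λ, κ⁴ + κ² log log λ} up to a factor O(log κ). A corresponding formula holds in Lᵖ for 1 < p < ∞.

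**Keywords** Variational inequality problem · Weak sharpness · Finite termination · Oracle complexity · Uniform convexity · Uniform smoothness

**Mathematics Subject Classifications (2020)** 49J40 · 47J25 · 90C60 · 46B20

## 1 Introduction

Consider a closed convex subset $C$ of a real Banach space $E$ and a monotone mapping $F:C\to E^*$. We are concerned with finding $z\in C$ such that

$$\langle x-z,F(z)\rangle\ge 0\quad\text{for all }x\in C. \tag{1}$$

The solution set $S$ is assumed to be nonempty. Our subject is the amount of information about $F$ that an algorithm needs in order to stop at a point of $S$.

Finite termination of the proximal point algorithm was proved by Rockafellar [21] under an interiority condition. Weak sharpness, introduced for minimization by Burke and Ferris [4], was studied for (1) by Marcotte and Zhu [11] and, in Banach spaces, by Hu and Song [7]. Matsushita and Xu [13] derived from it termination criteria for arbitrary algorithms. They applied these to the proximal point algorithm in uniformly convex and uniformly smooth spaces, assuming paramonotonicity or strong convergence. For Hilbert spaces, see also [14] and the bound on the number of proximal steps in [1, Theorem 4.6].

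These results leave open the cost of termination. Each proximal step is itself a variational inequality, and one sufficiently long step already solves the problem [13, Theorem 4]. We therefore count evaluations of $F$, as in [16]. Suppose that $C$ has diameter at most $D$, that $F$ is $L$-Lipschitz and bounded by $M$, and that $S$ is weakly sharp with a known uniform modulus $\alpha$. Put

$$\kappa=M/\alpha,\qquad \lambda=LD/\alpha .$$

Under sharpness, subgradient methods with suitable steps or restarts converge linearly [20, 22]; see [8] for restarts in non-Euclidean geometry. In a Hilbert space, this approach and one final linear minimization solve (1) with $O(\kappa^2\log\lambda)$ evaluations (Remark 1). Linear convergence is best possible for nonsmooth sharp minimization, and we know of no earlier dimension-free bound for (1) that is sublogarithmic in $\lambda$.

We show that the correct order in $\lambda$ is doubly logarithmic. If $E$ and $E^*$ have equivalent uniformly convex norms of power types $q$ and $s$, then

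$$O\big(\kappa^{s}(\kappa^{q}\log\kappa+\log\log\lambda)\big)$$

evaluations suffice. Conversely, let $E$ be infinite-dimensional and superreflexive, and let $q,s$ be the infima of these power types. For $\kappa\ge6000$ and $\lambda\ge\kappa^{4q+4}$, every method, even a randomized one, needs at least a constant times

$$\min\{\kappa^q\log\lambda,\ \kappa^s(\kappa^q+\log\log\lambda)\}$$

evaluations. When the infima are attained, as in Hilbert and $L^p$ spaces, this determines the complexity in the stated range up to a factor $O(\log\kappa)$. In particular, restarting is optimal while $\log\lambda\le\kappa^s$, but it is exponentially suboptimal as $\lambda\to\infty$. We also prove that a doubly logarithmic bound requires the geometric hypothesis of [13, Theorem 2], up to renorming.

The method searches in the dual space. Every functional within distance less than $\alpha$ of $F(z)$, $z\in S$, attains its minimum over $C$ only at solutions. The target in $E^*$ thus has relative size $1/\kappa$, whatever $\lambda$ is. The parameter $\lambda$ enters only when we estimate the order of magnitude of the distance from a trial point to $S$.

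Section 2 fixes the model, and Section 3 contains the lemmas. Section 4 gives the algorithm and the lower bounds. Section 5 combines them and treats the finite-dimensional case.

## 2 Basic Definitions and Preliminaries

We write $B_X$ for the closed unit ball of a Banach space $X$ and $d(x,S)$ for the distance from $x$ to $S$. The set $S$ is *weakly sharp with modulus* $\alpha>0$ if

$$\langle x-z,F(z)\rangle\ge\alpha\, d(x,S)\quad\text{for all }x\in C,\ z\in S. \tag{2}$$

In a smooth, strictly convex and reflexive space, the condition used in [7, 13] reads

$$-F(z)\in\operatorname{int}\bigcap_{z'\in S}\big(T_C(z')\cap J^*N_S(z')\big)^\circ\quad\text{for all } z\in S. \tag{3}$$

Here $T_C$ and $N_S$ are the tangent and normal cones, and $J^*$ is the duality mapping of $E^*$. If the intersection contains a ball of radius $\alpha$ around each $-F(z)$, then (2) follows by taking for $z'$ the metric projection of $x$ onto $S$. A common radius exists automatically for paramonotone $F$, since $F$ is then constant on $S$ [13, Lemma 2]. When $S$ is a singleton, (2) also implies (3).

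Our standing assumption is the following.

**(A)** $C$ is closed and convex with diameter at most $D$. The mapping $F$ is continuous and monotone, with $\|F(x)\|\le M$ on $C$. The set $S$ is nonempty and satisfies (2), and $\kappa:=M/\alpha\ge2$.

Under (A), $S$ is closed and convex. We call $\delta\in(0,D]$ a *continuity radius* if $\|F(x)-F(z)\|<\alpha$ whenever $x\in C$, $z\in S$ and $\|x-z\|<\delta$. If $F$ is $L$-Lipschitz and $\lambda\ge\max\{1,LD/\alpha\}$, then $D/\lambda$ is a continuity radius.

A *method* is given $C$ and the constants. It evaluates $F$ at adaptively chosen points of $C$ and then returns a point of $C$. Only evaluations of $F$ are counted, so convex subproblems formed from known data are free. One evaluation decides whether a given point lies in $S$.

Let $N_E(\kappa,\lambda)$ be the least number of evaluations with which a deterministic method solves exactly all problems in $E$ that satisfy (A) with $M/\alpha\le\kappa$ and have an $L$-Lipschitz mapping with $LD/\alpha\le\lambda$.

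For $q\ge2$, we call $X$ *$q$-convex* if there are an equivalent norm $|\cdot|$ and $a>0$ such that

$$\Big|\frac{u+v}2\Big|\le1-a|u-v|^q\quad\text{whenever } |u|,|v|\le1. \tag{4}$$

Having fixed this norm, we denote by $\operatorname{cen}K$ the element of least $|\cdot|$-norm in a nonempty closed convex set $K$. Let $q(X)\in[2,\infty]$ be the infimum of all such $q$, with the convention $1/\infty=0$. We use three classical facts.

1. We have $q(X)<\infty$ if and only if $q(X^*)<\infty$, and this holds if and only if $X$ has an equivalent uniformly convex and uniformly smooth norm. Such spaces are called *superreflexive*, and they are reflexive. For infinite-dimensional $L^p$, $1<p<\infty$, the infimum is attained and equals $\max\{p,2\}$. See [18, 19].
2. Let $2<p<\infty$. Suppose that there is $A$ such that all finitely valued martingale differences $d_1,\dots,d_N$ in $B_X$ satisfy $(\mathbb E\|\sum_t d_t\|^2)^{1/2}\le AN^{1-1/p}$. Then $q(X^*)\le p$. This is due to Pisier [18, Section 3]; see also [23, Sections 4 and 5].
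3. (Dvoretzky's theorem [2].) If $X$ is infinite-dimensional, then for each $k$ there are $f_1,\dots,f_k\in X$ with $\frac23\|a\|_2\le\|\sum_i a_if_i\|\le\|a\|_2$ for all $a\in\mathbf R^k$.

It follows from the definition and fact 1 that $q(E_1^{**})=q(E)$ and $q(E_1^*)=q(E^*)$ for every closed subspace $E_1\subset E$ of finite codimension.

## 3 Lemmas

The first five lemmas serve the algorithm. In Lemmas 2, 3 and 5 we assume that (A) holds and that $E$ is $q$-convex. Constants in $O(\cdot)$ depend only on the space, the exponents and the chosen norms.

We start with a Banach space form of the perceptron bound [17].

**Lemma 1** *Let $X$ be $q$-convex. There is a constant $A$ with the following property. If $B_X\supset K_1\supset\dots\supset K_t$ are nonempty closed convex sets whose consecutive centers are at distance at least $\epsilon\in(0,1]$, then $t\le A\epsilon^{-q}$.*

*Proof* Put $c_i=\operatorname{cen}K_i$. Both $c_{i+1}$ and $(c_i+c_{i+1})/2$ lie in $K_i$. Hence $|c_i|\le|c_{i+1}|$, and (4) gives

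$$|c_i|\le|c_{i+1}|-a|c_{i+1}|^{1-q}|c_i-c_{i+1}|^q .$$

The numbers $|c_i|$ are bounded, and they increase by at least a constant times $\epsilon^q$ at each step. □

Part (c) of the next lemma is a familiar consequence of sharpness; compare [4, 11].

**Lemma 2** *Let $z\in S$. Then:*

(a) *$\langle z'-z,F(z)\rangle=0$ for all $z'\in S$;*

(b) *$\langle y-z,F(y)\rangle\ge\alpha\,d(y,S)$ for all $y\in C$;*

(c) *if $\|g-F(z)\|<\alpha$, every minimizer of $\langle\cdot,g\rangle$ over $C$ lies in $S$.*

*Proof* Part (a) follows from $0\le\langle z'-z,F(z)\rangle\le\langle z'-z,F(z')\rangle\le0$. Part (b) follows from (2) and monotonicity. For (c), let $x$ be a minimizer and let $z'\in S$ be nearest to $x$. By (a) and (2),

$$0\ge\langle x-z',g\rangle\ge(\alpha-\|g-F(z)\|)\,d(x,S).\qquad\square$$

The following procedure is a level method [9] with an accuracy certificate in the sense of [15].

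**Lemma 3** *For $x\in C$ and $r>0$ there is a procedure $\mathrm{Loc}(x,r)$ that uses $O(\kappa^q)$ evaluations, returns $y\in C$ with $\|y-x\|\le r$, and either accepts or rejects, in such a way that:*

(a) *if $d(x,S)\le r$, then $d(y,S)\le r/4$;*

(b) *it accepts if $d(x,S)\le r/2$, and it rejects if $d(x,S)>2r$.*

*Proof* Let $Q_1=\{w\in C:\|w-x\|\le r\}$. While $Q_i\neq\emptyset$, put

$$y_i=x+r\operatorname{cen}\frac{Q_i-x}{r},\qquad Q_{i+1}=\{w\in Q_i:\langle y_i-w,F(y_i)\rangle\ge\alpha r/4\}.$$

Consecutive centers are at distance at least $1/(4\kappa)$. By Lemma 1, $Q_{t+1}=\emptyset$ for some $t=O(\kappa^q)$.

The image of $Q_1$ under $w\mapsto(\langle y_i-w,F(y_i)\rangle)_{i\le t}$ is convex and misses $[\alpha r/4,\infty)^t$. Separation gives convex weights $\theta_i$ such that

$$\phi(w):=\sum_i\theta_i\langle y_i-w,F(y_i)\rangle\le\alpha r/4\quad\text{for all }w\in Q_1 .$$

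Return $y=\sum_i\theta_iy_i$. Accept if $\phi(w)\ge0$ for some $w\in C$ with $\|w-x\|\le r/2$, and reject otherwise.

Let $z\in S$ be nearest to $x$ and put $\rho=\|z-x\|$. Lemma 2(b) gives $\phi(z)\ge\alpha d(y,S)$. This proves (a) and the first half of (b).

Suppose that $\rho>r$ and that the procedure accepts, with witness $w$. For $\theta=r/(2\rho)$, the point $(1-\theta)w+\theta z$ lies in $Q_1$. Since $\phi$ is affine,

$$\alpha r/4\ge\theta\phi(z)\ge\theta\alpha(\rho-r).$$

Hence $\rho\le2r$. □

Bisection over $n$ candidate radii, as used by Carmon and Hinder [5] for step sizes, would now estimate $d(x,S)$ with $O(\kappa^q\log n)$ evaluations. We need to turn this product into a sum.

For this purpose we consider an abstract search in which a *probe* at a level in $\{1,\dots,n\}$ either succeeds or fails. It resembles searching with lies [24], but the number of misleading answers is not bounded. Only their nondecreasing subsequences are. The verification schedule below is of the kind used in [10].

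**Lemma 4** *Let $T,n\ge2$ be integers. There is an adaptive rule making $O(T\log T+\log n)$ probes that has the following property. Suppose that $1\le k^*<n$, and that the levels at most $k^*$ of the failed probes, listed in order of time, contain no nondecreasing subsequence of length $T$. Then some probe at a level at least $k^*$ succeeds.*

*Proof* Put $\ell=\lceil\log_2(2T)\rceil$ and $t_0=3T+\lceil(\log_2n)/\ell\rceil$. We keep the highest successful level $a$, initially $0$, and a stack of levels that initially contains only $n$. The entries of the stack exceed $a$ and decrease towards the top. We stop if level $n$ succeeds. Otherwise, round $t=1,\dots,t_0$ has two steps.

1. Let $b$ be the top entry. Repeat the following $\ell$ times, as long as $b-a\ge2$: probe $\lfloor(a+b)/2\rfloor$, and let this level replace $a$ on success and $b$ on failure. Afterwards, push $b$ if it has changed.
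2. Make $3\gcd(t,2^\ell)$ probes, each at the current top entry. After each success, update $a$ and remove that entry.

Since $\sum_{t\le t_0}\gcd(t,2^\ell)\le(\ell+1)t_0$, there are at most $(4\ell+3)t_0$ probes, as required.

Assume that no probe at a level at least $k^*$ succeeds. Then $a<k^*$ throughout, and entries above $k^*$ are never removed. Call a round *good* if the top entry exceeds $k^*$ at the end of step 1, and *bad* otherwise.

Let $w$ be the least entry above $k^*$, minus $a$. This number is nonincreasing and satisfies $2\le w\le n$. A good round reduces it to at most $\lceil w/2^\ell\rceil$. So there are fewer than $(\log_2n)/\ell$ good rounds.

An *episode* is a maximal period during which the top entry is at most $k^*$. It begins when a level $b\le k^*$ is pushed, and we assign to it the failed probe that produced $b$. Its probes have levels at most $b$. If it ends, it does so by a success at $b$, and all later probes have levels above $b$. Hence nondecreasing sequences of failures from different episodes can be concatenated.

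Suppose that an episode contains the end of step 1 of exactly $j$ rounds. These rounds are bad and consecutive. Put $j'=\min\{j-1,2T\}$ and suppose that $j'\ge1$. In each of the first $j'$ of these rounds, step 2 lies entirely within the episode. One of them has an index divisible by the largest power of two not exceeding $j'$. Its step 2 makes more than $3j'/2$ probes at nondecreasing levels.

At most $j'$ of these probes succeed, because each success removes an entry pushed during the episode. Thus more than $j'/2$ of them fail. By hypothesis $j'<2T$, so $j'=j-1$.

In every case, the episode contains a nondecreasing sequence of failures of length at least $\max\{1,(j-1)/2\}\ge j/3$. Concatenating these sequences shows that there are fewer than $3T$ bad rounds. The total number of rounds is then less than $t_0$, a contradiction. □

**Lemma 5** *Let $x\in C\setminus S$ and $\rho=d(x,S)$. Without knowing $\rho$, one can find $R$ with $\rho/(8\kappa)\le R\le4\kappa\rho$ using*

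$$O\big(\kappa^q\log\kappa+\log\log(3D/\rho)\big)$$

*evaluations.*

*Proof* We define a probe at a radius $R>0$. Every failed probe will carry a depth and a set $K^+\subset B_E$.

Among the earlier failed probes with radius at most $R$, choose one of greatest depth as the *parent*. The new probe has depth one more than its parent, and its set is

$$K=K^+_{\rm parent}\cap\frac{C-x}R .$$

If there is no parent, the depth is $1$ and $B_E$ replaces $K^+_{\rm parent}$. If $K=\emptyset$, the probe fails and $K^+=\emptyset$. Otherwise put $u=\operatorname{cen}K$ and evaluate $F$ at $y=x+Ru\in C$. The probe succeeds if $\langle u,F(y)\rangle\le-\alpha/4$. If not, it fails, and we put

$$K^+=\{v\in K:\langle v,F(y)\rangle\le-\alpha/2\}.$$

Let $z\in S$ be nearest to $x$. A success gives $0\le\langle y-z,F(y)\rangle\le-\alpha R/4+M\rho$. Therefore

$$\text{a success at radius }R\text{ implies }R\le4\kappa\rho. \tag{5}$$

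Now let $R\le\rho/(4\kappa)$ and $u^*=(z-x)/\rho$. Then $x+Ru^*\in C$, and Lemma 2(b) yields

$$\rho\langle u^*,F(y)\rangle=\langle z-y,F(y)\rangle+R\langle u,F(y)\rangle\le-\alpha(\rho-R)+MR\le-\alpha\rho/2 .$$

By induction, $u^*$ belongs to the sets $K$ and $K^+$ of all failed probes with such radii. Along a chain of parents the sets $K$ are nested, and consecutive centers are at distance at least $1/(4\kappa)$. By Lemma 1, these probes have depth less than a fixed integer $T=O(\kappa^q)$.

Depth increases strictly along any sequence of failed probes with nondecreasing radii. So no such sequence with radii at most $\rho/(4\kappa)$ has length $T$.

Apply Lemma 4, letting level $k$ stand for the radius $R_k=2^{k-n}D$. Let $k^*<n$ be the largest integer with $R_{k^*}\le\rho/(4\kappa)$. If $k^*\ge1$, there is a success at a level at least $k^*$. If $k^*<1$, any success is at such a level. In either case, if a success occurs, then by (5) the largest successful radius has the required property.

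Run this search afresh with $\log_2n=2^i\lceil T\log T\rceil$, $i=0,1,\dots$, until a run contains a success. This happens at the latest when $n\ge1+\log_2(4\kappa D/\rho)$. The bounds on the costs of the runs form a geometric progression, whose sum has the stated order. □

The last two lemmas serve the lower bounds. In a Hilbert space they can be verified directly with orthonormal vectors. For general spaces we use martingales, whose role in lower bounds for online optimization is known from [23]; see [3, 25] for related offline results.

**Lemma 6** *Let $Z$ be an infinite-dimensional Banach space, and let $p=q(Z^*)$, $n\in\mathbf N$ and $\eta>0$. There is a finitely valued random sequence $z_1,\dots,z_n$ in $B_Z$ such that:*

(a) *$\mathbb E\big[\,|\langle z_j,z^*\rangle|\ \big|\ z_1,\dots,z_{j-1}\big]\le\eta$ for all $j$ and all $z^*\in B_{Z^*}$;*

(b) *for every outcome there is $z^*\in B_{Z^*}$ with $\langle z_j,z^*\rangle>\frac12n^{-1/p}$ for all $j$.*

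*Proof* Suppose first that $p=2$. Take $nb$ vectors from Dvoretzky's theorem, where $b\ge\eta^{-2}$, and split them into $n$ groups of size $b$. Choose $z_j$ uniformly from the $j$th group, independently. Then (a) follows from the Cauchy–Schwarz inequality. Every convex combination of the $z_j$ has norm at least $\frac23n^{-1/2}$, so (b) follows by separation.

Now let $p>2$. A *test* on a finite-dimensional subspace $Y\subset Z$ is a seminorm

$$\psi(z)=\int|\langle z,y^*\rangle|\,d\nu(y^*),$$

where $\nu$ is a probability measure on $B_{Y^*}$. Averages of tests are tests.

Consider the following game with $n$ rounds and tolerance $\epsilon>0$. In round $j$, player I chooses a test $\psi_j$, and player II chooses $z_j\in B_Y$ with $\psi_j(z_j)\le\epsilon$. The payoff is $d(0,\operatorname{conv}\{z_1,\dots,z_n\})$. Let $\gamma_n$ be the infimum of all $\gamma$ for which there is a tolerance such that, for every $Y$, player I can force a payoff at most $\gamma$. The sequence $\gamma_n$ is nonincreasing and bounded by $1$.

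*Step 1: $\gamma_{nk}\le\gamma_n\gamma_k$.* Take an inner strategy with $n$ rounds that forces a payoff at most $\gamma>\gamma_n$, and an outer strategy with $k$ rounds that forces a payoff at most $\gamma'>\gamma_k$. Let $\epsilon$ be a tolerance valid for both. Play $k$ blocks of $n$ rounds with tolerance $\epsilon\min\{1,\gamma\}/2$, using the average of the current inner and outer tests.

Each block has a convex combination $w$ with $\|w\|\le\gamma$, on which the outer test is at most $\epsilon\gamma$. Thus $w/\gamma$ is a legal move in the outer game. The final payoff is at most $\gamma\gamma'$.

*Step 2: $\gamma_n\ge n^{-1/p}$ for all $n\ge2$.* Suppose not. By Step 1 and monotonicity, $\gamma_k=O(k^{-1/p_0})$ for some $p_0\in(2,p)$. Choose $p_1\in(p_0,p)$, and then an integer $b\ge2$ with

$$1+\sum_{k\le b}\gamma_k\le\theta:=b^{1-1/p_1}.$$

For each nonempty $I\subset\{1,\dots,b\}$, take a strategy on the rounds in $I$ that forces a payoff at most $\gamma_{|I|}+1/b$. By averaging their tests and using a small enough tolerance $\epsilon\le1$, independent of $Y$, player I can follow all these strategies at once. For any $y^*\in B_{Y^*}$, the $k$th largest of the numbers $\langle z_j,y^*\rangle$ is then at most $\gamma_k+1/b$. So this combined strategy forces

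$$\|z_1+\dots+z_b\|\le\theta. \tag{6}$$

Let $d_1,\dots,d_N$, $N=b^k$, be finitely valued martingale differences in $B_Z$, and let $Y$ be the span of their values. Put $\Lambda=\epsilon^{-1}\sqrt{6\log(2N)}$. For each $b$-adic block $I\subset\{1,\dots,N\}$ of length $b^i$, put

$$z_I=\frac1{\Lambda\theta^i}\sum_{t\in I}d_t .$$

For $i<k$, let $\psi_I$ be the test that the combined strategy prescribes after the moves $z_{I'}$, where $I'$ runs through the earlier siblings of $I$. If these moves are not legal, put $\psi_I=0$. This test is determined before block $I$ begins.

Since $\theta^2\ge b$, Hoeffding's lemma and Jensen's inequality give $\mathbb E\,e^{u\psi_I(z_I)}\le2e^{u^2/(2\Lambda^2)}$ for $u>0$. Hence

$$\mathbb P\big(\psi_I(z_I)>\epsilon\big)\le2e^{-\epsilon^2\Lambda^2/2}=2(2N)^{-3}.$$

There are at most $2N$ blocks. So, outside an event of probability at most $N^{-2}$, every $z_I$ passes its test. In that case, induction on $i$ using (6) gives $\|z_I\|\le1$ for all blocks. Consequently

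$$\Big(\mathbb E\Big\|\sum_td_t\Big\|^2\Big)^{1/2}\le\Lambda N^{1-1/p_1}+1 .$$

Other lengths $N$ are handled by padding with zeros. Fact 2 now gives $q(Z^*)\le p_2$ for every $p_2\in(p_1,p)$, a contradiction.

*Step 3.* By Step 2 and $\gamma_1\ge\gamma_2$, we have $\gamma_n>\frac12n^{-1/p}$ for every $n$. Hence there is $Y$ on which player I cannot force a payoff at most $\frac12n^{-1/p}$ with tolerance $\eta/2$. Call $(z_1,\dots,z_j)$ *safe* if he cannot force this from that position. The empty position is safe.

At a safe position with $j<n$, every test is at most $\eta/2$ on some move that leads to a safe position. The probability measures on $B_{Y^*}$ form a weak* compact convex set. By the minimax theorem, there is therefore a finitely supported distribution on such moves with $\mathbb E|\langle z,y^*\rangle|\le\eta$ for all $y^*\in B_{Y^*}$.

Draw successive moves from these distributions. Then (a) holds. The final position is safe, so (b) follows by separation. □

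**Lemma 7** *Let $Z$ be an infinite-dimensional Banach space, let $m\in\mathbf N$, and let $0<\gamma\le\frac14m^{-1/q(Z^*)}$. Let $W$ be the set of nonempty words of length at most $m$ over a finite alphabet. There are $e_\sigma\in B_Z$ and $h_\sigma\in B_{Z^*}$, $\sigma\in W$, such that*

$$\langle e_{\sigma'},h_\sigma\rangle=\begin{cases}\gamma&\text{if }\sigma'\text{ is a prefix of }\sigma\text{ (possibly }\sigma'=\sigma),\\0&\text{otherwise.}\end{cases} \tag{7}$$

*Proof* Let the alphabet have $b$ letters. Fix $\epsilon>0$ and put $K=\lceil1/\epsilon\rceil^m$. Take the sequence of Lemma 6 with $n=m$. Label a tree of height $m$ and branching $K(b+1)$ at random: the labels $z_\sigma$ of the children of a node are drawn independently from the conditional law of the next term, given the labels along the path to that node.

For each leaf $\omega$, let $h_\omega$ be given by Lemma 6(b), chosen as a function of the labels on its branch. If $\sigma$ is not on this branch, Lemma 6(a) gives $\mathbb E|\langle z_\sigma,h_\omega\rangle|\le\eta$. For small $\eta$, some labeling therefore has $|\langle z_\sigma,h_\omega\rangle|\le\epsilon$ for all such pairs.

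Color each leaf $\omega$ by the $m$ values of $h_\omega$ along its branch, rounded up to multiples of $\epsilon$. There are at most $K$ colors. The pigeonhole principle, applied from the leaves to the root, gives a subtree with branching $b+1$ whose leaves have a common color $(a_1,\dots,a_m)$. Each $a_k$ exceeds $2\gamma$.

Identify the nodes of this subtree with words over the alphabet enlarged by one letter. For $\sigma\in W$, let $h_\sigma$ be the functional of the leaf obtained by padding $\sigma$ with the new letter. Put $e'_\sigma=\gamma z_\sigma/a_{|\sigma|}$, so that $\|e'_\sigma\|\le1/2$.

The matrix $(\langle e'_{\sigma'},h_\sigma\rangle)$ is entrywise within $\epsilon$ of the matrix in (7). The latter is triangular, invertible and independent of $\epsilon$. For small $\epsilon$, applying a matrix close to the identity to the family $(e'_\sigma)$ gives vectors in $B_Z$ that satisfy (7) exactly. □

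## 4 Main Results

Suppose that $E$ is $q$-convex and $E^*$ is $s$-convex. The following algorithm uses only $C$, $D$, $M$ and $\alpha$. Start with $G_1=B_{E^*}$, and repeat these steps for $j=1,2,\dots$.

1. Put $g_j=\operatorname{cen}G_j$. Choose a minimizer $x_j$ of $\langle\cdot,g_j\rangle$ over $C$, and then a minimizer $x_j^+$ of $\langle\cdot,F(x_j)\rangle$ over $C$. If $x_j^+\in S$, return it.
2. Obtain $R$ from Lemma 5 with $x=x_j$. Starting from $r=R/(4\kappa)$, double $r$ until $\mathrm{Loc}(x_j,r)$ accepts.
3. Starting from $x_j$, apply $\mathrm{Loc}$ repeatedly to its own output, with radii $2r,\,2r/4,\,2r/4^2,\dots$. Stop after $\lceil\log_4(16\kappa)\rceil$ calls, and let $y_j$ be the result.
4. Put $w_j=(x_j-y_j)/(3r)$ and $G_{j+1}=\{g\in G_j:\langle w_j,g\rangle\ge1/(24\kappa)\}$.

**Theorem 1** *Let $E$ be $q$-convex, let $E^*$ be $s$-convex, and assume (A). Then the algorithm returns a point of $S$ after $O(\kappa^s)$ iterations and finitely many evaluations of $F$. If $\delta$ is a continuity radius, the number of evaluations is*

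$$O\Big(\kappa^{s}\big(\kappa^q\log\kappa+\log\log(3D/\delta)\big)\Big). \tag{8}$$

*Proof* The minimizers in step 1 exist because $C$ is weakly compact. Fix $z\in S$. We show by induction that $F(z)/M\in G_j$, which is clear for $j=1$.

Suppose that iteration $j$ does not stop, and put $\rho=d(x_j,S)$. By Lemma 2(c), we have $\rho>0$, and also $\rho\ge\delta$ for every continuity radius $\delta$. In particular, Lemma 5 applies.

The initial $r$ in step 2 lies in $[\rho/(32\kappa^2),\rho]$. By Lemma 3(b), there are $O(\log\kappa)$ doublings, and the final $r$ satisfies $r/4<\rho\le2r$. Lemma 3(a) then gives

$$d(y_j,S)\le\frac r{8\kappa},\qquad\|y_j-x_j\|\le\frac{8r}3 .$$

In particular $\|w_j\|\le1$. By (2) and Lemma 2(a),

$$\langle x_j-y_j,F(z)\rangle\ge\alpha\rho-M\,d(y_j,S)\ge\frac{\alpha r}8 .$$

Hence $F(z)/M\in G_{j+1}$.

On the other hand, $\langle w_j,g_j\rangle\le0$, because $y_j\in C$ and $x_j$ minimizes $\langle\cdot,g_j\rangle$ over $C$. It follows that $\|g_{j+1}-g_j\|\ge1/(24\kappa)$. Lemma 1, applied in $E^*$, bounds the number of iterations by $O(\kappa^s)$.

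By Lemmas 3 and 5, an iteration that does not stop costs $O(\kappa^q\log\kappa+\log\log(3D/\rho))$ evaluations. The last iteration costs two. This proves the theorem. □

*Remark 1* If $\delta$ is known, one can instead apply $\mathrm{Loc}$ successively with radii $D,D/4,\dots$ until the bound on the distance to $S$ is below $\delta$, and then use Lemma 2(c). This is the usual restart scheme. It costs $O(\kappa^q\log(3D/\delta))$ evaluations.

*Remark 2* Theorem 1 requires neither paramonotonicity nor strong convergence of the iterates. Its proof also gives a doubly exponential rate with no modulus of continuity at all. Given $\epsilon\in(0,D]$, return $x_j$ as soon as the search of Lemma 5 exceeds its bound for $\rho=\epsilon$. The output is then within $\epsilon$ of $S$, and the cost is (8) with $\epsilon$ in place of $\delta$. For nonsmooth sharp minima this is impossible: locating the minimizer of $|x-z|$ on an interval from subgradients requires order $\log(1/\epsilon)$ evaluations.

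We turn to lower bounds. Chains of affine functions revealed one at a time go back to [16], and their local smoothing to [6]. Here we must nest many such problems while keeping every possible solution a sharp vertex of one known set. The possible depth of the nesting is governed by $q(E^*)$.

**Theorem 2** *Let $E$ be an infinite-dimensional Banach space. Let $m,T,b$ be positive integers such that $T^{1/q(E)}\le\kappa/6000$ and $m^{1/q(E^*)}\le\kappa/6000$. Then:*

(a) *$N_E(\kappa,\lambda)\ge mT$ whenever $\lambda\ge\kappa^2T^2\,200^m$;*

(b) *$N_E(\kappa,\lambda)\ge m(\log_6b-2)$ whenever $\lambda\ge\kappa^2\,200^{mb}$.*

*The same bounds hold for randomized methods that succeed with probability at least $2/3$. They hold even if $C$ is a polytope, $F$ is the gradient of a convex function, and the solution is unique.*

*Proof* Put $\gamma=1500/\kappa$. We may take $b=1$ in (a) and $T=1$ in (b). We construct a finite family of problems with a common set $C$, indexed by $\omega\in\Omega_1\times\dots\times\Omega_m$. Each letter $\omega_k$ determines a scale $\rho_k>0$ and a vector $a_k\in B_E$.

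*The letters in case (a).* Given finitely many vectors and functionals, there is a closed subspace $E'\subset E$ of finite codimension with two properties: the given functionals vanish on $E'$, and every $g\in(E')^*$ has an extension of norm at most $3\|g\|$ that vanishes on the given vectors. Indeed, let $X$ be the span of the vectors. Intersect the kernels of the given functionals with those of finitely many unit functionals that norm $X$ within a factor $2$. Then $\|e\|\le3\|e+x\|$ for $e\in E'$ and $x\in X$, and the Hahn–Banach theorem applies.

For $k=1,\dots,m$, choose such a subspace $E_k$ for all vectors and functionals constructed so far. Apply Lemma 6 to $Z=E_k^*$ with $n=T$ and a small $\eta$ specified below. Let $\Omega_k$ be the set of outcomes $\omega_k=(g_{k,1},\dots,g_{k,T})$, with the functionals extended as above. By Goldstine's theorem, each outcome has a vector $a_k\in B_{E_k}$ with $\langle a_k,g_{k,j}\rangle\le-\gamma$ for all $j$. Put $\rho_k=100^{-k}$.

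*The letters in case (b).* Put $\Omega_k=\{1,\dots,b\}$, $a_k=0$ and $\rho_k=100^{-(k-1)b-\omega_k}$.

*The constraint set.* Apply Lemma 7 in one further subspace of the above kind, and extend its functionals in the same way. The alphabet consists of all the letters and one more letter $0$. The functionals from each of these constructions vanish on the vectors from all the others.

Write $\omega|k=(\omega_1,\dots,\omega_k)$, let $0^k$ be the word of $k$ zeros, and put $h_\emptyset=0$. Define

$$v_\omega=\sum_{k=1}^m\rho_k\,(a_k+e_{0^k}+e_{\omega|k}),\qquad C=\operatorname{conv}\{v_\omega\}_\omega .$$

The diameter of $C$ is at most $D=1$. For fixed $\omega$, put

$$t_k(x)=\frac{\langle x,h_{0^k}-h_{0^{k-1}}\rangle}\gamma,\qquad \xi_k(x)=\frac{\langle x,h_{\omega|k}-h_{\omega|k-1}\rangle}\gamma,$$

$$P_k=\frac\gamma{100}\sum_{i\le k}(\rho_i+t_i-2\xi_i),\qquad P_0=0 .$$

The affine function $P_k$ depends only on $\omega|k$. Its gradient is $(h_{0^k}-2h_{\omega|k})/100$.

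Let $\omega'$ have scales $\rho'_k$. By (7), $t_k(v_{\omega'})=\rho'_k$, while $\xi_k(v_{\omega'})$ equals $\rho_k$ if $\omega'|k=\omega|k$ and $0$ otherwise. So $(P_k-P_{k-1})(v_{\omega'})$ equals $0$ in the first case and $\gamma(\rho_k+\rho'_k)/100$ in the second. Passing to convex combinations, we obtain for all $x\in C$

$$0\le P_k(x)-P_{k-1}(x)\le\frac\gamma{100}\big(\rho_k+t_k(x)\big),\qquad P_m(x)\ge\frac\gamma{300}\|x-v_\omega\|. \tag{9}$$

Also $P_k(v_\omega)=0$ for all $k$.

*The mapping.* The *pieces of stage $k$* are the following affine functions:

$$\text{(a)}\quad P_{k-1}+\langle\cdot,g_{k,j}\rangle+\gamma\rho_k\Big(\frac12-\frac j{4T}\Big),\quad j=1,\dots,T;$$

$$\text{(b)}\quad P_{k-1}\pm\gamma(t_k-\rho_k)-\frac{\gamma\rho_k}4 .$$

List the pieces in order of stage, and in case (a) in order of $j$ within each stage. Append $P_m$ as the last piece. We obtain $l_1,\dots,l_J$, where $J\le3mT$ and all gradients have norm at most $5$.

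Let $\tau=\gamma\,100^{-mb}/(100T)$, let $\Delta$ be the standard simplex of $\mathbf R^J$, and define

$$f_\omega(x)=\max_{p\in\Delta}\Big\{\sum_ip_il_i(x)-\frac\tau2\|p\|_2^2\Big\},\qquad F_\omega=\nabla f_\omega=\sum_ip_i(x)\nabla l_i .$$

The maximizer $p(x)$ is the Euclidean projection of $(l_i(x)/\tau)_i$ onto $\Delta$. Thus $F_\omega$ is monotone, bounded by $M=5$, and Lipschitz with $L=25J/\tau$. Moreover $p_i=(l_i/\tau-\mu)_+$ for some $\mu\ge\max_il_i/\tau-1$. Hence

$$\text{pieces at least }\tau\text{ below the maximum at }x\text{ can be deleted without changing }F_\omega(x). \tag{10}$$

At $v_\omega$ the last piece is $0$ and all the others are at most $-\tau$. Therefore $F_\omega(v_\omega)=\nabla P_m$. By (9) and monotonicity, $v_\omega$ is the unique solution, and (2) holds with $\alpha=\gamma/300$. Finally,

$$\frac M\alpha=\kappa,\qquad\frac{LD}\alpha\le\kappa^2mT^2\,100^{mb}\le\kappa^2T^2\,200^{mb}\le\lambda .$$

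By averaging over the random choices of a method, it suffices to consider a deterministic method that succeeds with probability at least $2/3$ for a random $\omega$.

*Proof of (a).* Draw the letters independently with their laws from Lemma 6. List the functionals $g_{k,j}$ in order as $g^1,\dots,g^n$, where $n=mT$.

We claim that if $x\in C$ and $|\langle x,g^{i'}\rangle|\le\tau$ for all $i'\ge i$, then $l_i(x)$ exceeds every later piece by at least $\tau$. Let $l_i$ belong to stage $k$. For a later piece of the same stage, the difference is at least $\gamma\rho_k/(4T)-2\tau\ge\tau$. For the other later pieces we use (9) and the fact that $t_{k'}\equiv\rho_{k'}$ on $C$. The difference is at least

$$\gamma\rho_k\Big(\frac14-\frac2{99}-\frac1{200}\Big)-2\tau\ge\tau .$$

This proves the claim.

Suppose that the method makes $n-1$ evaluations, at $x_1,\dots,x_{n-1}$, and returns $x_n$. Extend it arbitrarily to all sequences of answers. Simulate it by answering the $i$th query with the first $i$ pieces only. In the simulation, $x_i$ depends only on $g^1,\dots,g^{i-1}$.

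On the functionals of stage $k$, each point of $C$ acts as some vector of $B_{E_k}$. Lemma 6(a) therefore gives $\mathbb E|\langle x_i,g^{i'}\rangle|\le\eta$ for $i'\ge i$. Take $\eta=\tau/(2n^2)$. With probability at least $1/2$, all these quantities are at most $\tau$.

On that event, the claim and (10) show that the simulation coincides with the true run. Furthermore $x_n\ne v_\omega$, because $\langle v_\omega,g^n\rangle\le-\gamma\rho_m<-\tau$. The method thus fails with probability at least $1/2$, a contradiction.

*Proof of (b).* Draw $\omega$ uniformly. Fix $x\in C$ and a prefix $\omega|k-1$. Put $t=t_k(x)$, and let $V$ be the largest value at $x$ of the pieces of stages before $k$, with $V=-\infty$ if $k=1$.

Call a value of $\omega_k$ *exceptional* if $|t-\rho_k|<\rho_k/2$, or if one of the two pieces of stage $k$ differs from $V$ at $x$ by less than $\tau$. Distinct scales have ratio at least $100$ and differ by at least $99\cdot100^{-mb}$. So each of these three conditions holds for at most one value of $\omega_k$.

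Suppose that $\omega_k$ is not exceptional. Then $t+\rho_k\le5|t-\rho_k|$, and the larger piece of stage $k$ is at least

$$P_{k-1}(x)+\frac\gamma2|t-\rho_k|\ge P_{k-1}(x)+\frac\gamma{10}(t+\rho_k).$$

The other piece of stage $k$ is smaller by at least $\gamma\rho_k$. For $i>k$, both $\rho_i$ and $t_i(x)$ lie in $[0,100^{k-i}\rho_k]$. By (9), every later piece is therefore at most $P_{k-1}(x)+\frac3{100}\gamma(t+\rho_k)$.

By (10), the smaller piece of stage $k$ and all later pieces can be deleted. The remaining piece of stage $k$ is either at least $V+\tau$ or at most $V-\tau$. Thus $F_\omega(x)$ is one of three vectors determined by $x$ and $\omega|k-1$: the gradient of either piece of stage $k$, or the value computed from the earlier pieces alone.

We can now encode a run with $N$ evaluations using an alphabet of six symbols. The decoder keeps a known prefix $\omega|k-1$, initially empty. At each query, a symbol either selects one of the three answers, or identifies $\omega_k$ among the exceptional values. In the second case the prefix grows and the same query is considered again. Once $\omega$ is fully known, no further symbols are needed.

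At most $N+m$ symbols are used, so the method has at most $6^{N+m}$ different outputs. The $b^m$ solutions $v_\omega$ are distinct. Hence $6^{N+m}\ge\frac23b^m$, which implies (b). □

*Remark 3* The mappings $F_\omega$ are gradients of convex functions, so they are paramonotone. In uniformly convex and uniformly smooth spaces, these problems satisfy the hypotheses of [13, Theorems 2 and 4]. Theorem 2 therefore applies to every implementation of those proximal schemes through values of $F$.

## 5 Applications

We first combine the upper and lower bounds. Put

$$\Phi_{q,s}(\kappa,\lambda)=\min\{\kappa^q\log\lambda,\ \kappa^s(\kappa^q+\log\log\lambda)\}.$$

**Theorem 3** *Let $E$ be infinite-dimensional and superreflexive. Let $\kappa\ge6000$ and $\lambda\ge\kappa^{4q(E)+4}$.*

(a) *There is $c>0$, depending only on $E$, such that $N_E(\kappa,\lambda)\ge c\,\Phi_{q(E),q(E^*)}(\kappa,\lambda)$. This bound also holds for randomized methods with success probability $2/3$.*

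(b) *If $E$ is $q$-convex and $E^*$ is $s$-convex, then $N_E(\kappa,\lambda)=O(\Phi_{q,s}(\kappa,\lambda)\log\kappa)$. The factor $\log\kappa$ can be omitted if $\log\lambda\le\kappa^s$ or $\log\log\lambda\ge\kappa^q\log\kappa$.*

*Proof* Part (b) follows from Theorem 1 and Remark 1 with $\delta=D/\lambda$.

For (a), write $q=q(E)$, $s=q(E^*)$ and $N=N_E(\kappa,\lambda)$. Put

$$T=\lfloor(\kappa/6000)^q\rfloor,\quad n=\lfloor\tfrac12\log_{200}\lambda\rfloor,\quad m=\min\{n,\lfloor(\kappa/6000)^s\rfloor\},\quad b=\lfloor n/m\rfloor .$$

Since $\kappa^2T^2\le\sqrt\lambda$ and $200^{mb}\le\sqrt\lambda$, both parts of Theorem 2 apply.

If $m=n$, then $N\ge mT\ge c\kappa^q\log\lambda$. Otherwise $m\ge c\kappa^s$, and Theorem 2 gives both $N\ge mT$ and $3N\ge m\log_6b$. From $n\le2mb$ we get

$$\log\log\lambda\le\log b+O(\log\kappa)\le\log b+O(T).$$

Hence $\kappa^s(\kappa^q+\log\log\lambda)=O(N)$. □

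*Remark 4* In infinite-dimensional $L^p$, $1<p<\infty$, both parts apply with

$$q=\max\{p,2\},\qquad s=\max\{p/(p-1),2\}.$$

A Hilbert space has $q=s=2$. In all these spaces, the complexity is of exact order $\kappa^s\log\log\lambda$ once $\log\log\lambda\ge\kappa^q\log\kappa$. Its leading term is thus governed by the smoothness of $E$, whereas the cost of restarting is governed by its convexity. We do not know whether the factor $\log\kappa$ is needed in the intermediate range.

The next result shows that the geometric hypothesis cannot be removed.

**Theorem 4** *Let $E$ be an infinite-dimensional Banach space, and fix $\kappa\ge6000$. If $E$ has an equivalent uniformly convex and uniformly smooth norm, then $N_E(\kappa,\lambda)$ is of exact order $\log\log\lambda$ as $\lambda\to\infty$. Otherwise*

$$N_E(\kappa,\lambda)\ge\big\lfloor\kappa^{-1}\sqrt{\lambda/200}\big\rfloor .$$

*Proof* The first assertion follows from Theorem 3. In the second case $q(E)=\infty$, so Theorem 2(a) applies with $m=1$ and any $T$ such that $200\kappa^2T^2\le\lambda$. □

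Finally, the unbounded growth in $\lambda$ is an infinite-dimensional phenomenon.

**Theorem 5** *Let $\dim E=d<\infty$ and assume (A). Then a solution can be found with at most $1+d(d+1)\log(1+4\kappa)$ evaluations, whatever the modulus of continuity of $F$.*

*Proof* The ball $MB_{E^*}$ has an $\alpha/2$-net with at most $(1+4\kappa)^d$ elements. For each element $g$, choose a minimizer of $\langle\cdot,g\rangle$ over $C$ as a candidate. By Lemma 2(c), at least one candidate lies in $S$.

By the centerpoint theorem [12, Section 1.4], there is a point $y$ in the convex hull of the remaining candidates such that every closed half-space containing $y$ contains at least a fraction $1/(d+1)$ of them. Evaluate $F(y)$, and stop if $y\in S$. Otherwise discard all candidates $x$ with $\langle x-y,F(y)\rangle\ge0$, and repeat.

By Lemma 2(b), no solution is discarded. After $t$ unsuccessful evaluations we therefore have $1\le(1+4\kappa)^de^{-t/(d+1)}$, which gives the bound. □
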